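# Splitting and Filtering with Arbitrarily Fast Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct method of filtering a hidden Markov chain from Markov chain observations replaces a matrix exponential by a Trotter product of $N$ factors. It is proven that $N$ can be chosen without knowing the rates of the hidden chain. With $m$ hidden states, the worst relative error over all generators and all matrix entries has exact order $m/N$, which falls to $\sqrt m/N$ for reversible or acyclic chains. The dependence on $m$ comes from resonance with the equal steps: an explicit irregular splitting attains the minimax asymptotic constant, which does not involve $m$. The bounds transfer to filters and Bayes factors on every observation record, with no mixing condition. In contrast, every fixed $N$ can produce exponentially strong evidence for a hidden state that does not exist. The proofs rest on a log-convexity inequality in time that holds for all finite Markov chains.

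## 1. Introduction

Splitting is a standard way to turn a filtering equation into an algorithm (see e.g. [4]). The signal dynamics and the observation weights are each easy to apply alone, so they are applied in alternation. Kouritzin [11] proposed such an algorithm for his continuous Markov observation model (CMOM). Consider a hidden chain $X$ on $E=\{1,\dots,m\}$ with generator $L$ and transition function $P_t=e^{tL}$. An observed chain $Y$ on a countable set $O$ jumps from $y$ to $z$ at rate $\gamma_{y\to z}(X_t)$. Under a reference probability $Q$, the chain $Y$ ignores $X$ and has rates $\overline\gamma_{y\to z}$.

Let $y_0,y_1,\dots$ be the successive observed states and $\Delta_1,\Delta_2,\dots$ their holding times. By [11, Section 4], the unnormalized filter just after the $n$th jump is the row vector
$$
\sigma_n=\sigma_{n-1}\,e^{\Delta_n(L+V_n)}\,\Gamma_n,\qquad \sigma_0=\mathcal L(X_0),\tag{1.1}
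$$
where $V_n$ and $\Gamma_n$ are diagonal with entries
$$
V_n(x)=\overline\gamma_{y_{n-1}\to}-\gamma_{y_{n-1}\to}(x),\qquad
\Gamma_n(x)=\frac{\gamma_{y_{n-1}\to y_n}(x)}{\overline\gamma_{y_{n-1}\to y_n}} .
$$
Here $\gamma_{y\to}=\sum_{z\ne y}\gamma_{y\to z}$. The total mass $\sigma_n(1)$ is the Bayes factor of the model against the reference, and $\pi_n=\sigma_n/\sigma_n(1)$ is the filter. The *direct method* of [11, Section 4.1] takes $P_t$ as known and makes the replacement
$$
T_t=e^{t(L+V)}\quad\longrightarrow\quad T_t^N=\big(e^{tV/N}P_{t/N}\big)^N,\tag{1.2}
$$
with $N$ large but unspecified.

For one fixed model, Lie's product formula justifies (1.2). However, the method is meant for comparing models, estimating parameters and testing whether a hidden state is needed at all. Then $L$ ranges over an unbounded set, and the signal may jump arbitrarily often within one step. This raises our question. *Can one $N$ serve all hidden chains on $m$ states, however fast, and how large must it be?*

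The error must be measured relatively and entry by entry, because $\Gamma_n$ can move all the posterior weight to a state whose prior weight is below any given additive error. Let $\mathcal E_m(N,a)$ be the supremum of
$$
\left|\log\frac{T^N_t(i,j)}{T_t(i,j)}\right|
$$
over all generators on $m$ states, all $t,V$ with $t(\max V-\min V)\le a$, and all $i,j$ with $P_t(i,j)>0$. We prove that
$$
\mathcal E_m(N,a)\asymp a\min\left\{1,\frac{m(1+a)}N\right\}\qquad\text{for all }m\ge2,\ N\ge1,\ a>0.\tag{1.3}
$$
For reversible or acyclic chains, $\sqrt m$ replaces $m$ in the upper bound, and this is sharp for reversible chains when $a\le1$. We also find the best that can be done when the steps need not be equal. As $N\to\infty$, the smallest worst-case error of a splitting with $N$ nonnegative weighting factors is
$$
(1+o(1))\,\frac{a^2}{8N}\qquad\text{for every }m\ge2.\tag{1.4}
$$

Earlier estimates concern additive errors. The classical one is proportional to the commutator of $L$ and $V$, so it grows with the rates. Ichinose, Tamura, Tamura and Zagrebnov [10] obtained order $1/N$ in Hilbert space norm for self-adjoint generators. Cachia and Zagrebnov [5] obtained order $(\log N)^2/N$ for bounded perturbations of holomorphic semigroups. Neidhardt, Stephan and Zagrebnov [12] showed that norm convergence can fail for the shift semigroup, and our lower bounds are finite-state relatives of their example. Altmeyer and Chorowski [2] bound the mean square error of the underlying Riemann sum, without reference to the rates, when $X$ is for instance stationary and reversible.

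The closest work is that of Ganychenko and Kulik [8]. For fixed $t$ and $\max|V|$, their argument gives an additive error $O(C_0\log N/N)$ whenever $\sum_j|\partial_tP_t(i,j)|\le C_0/t$. The steepest increase property of O'Cinneide [13] and Yao [15] implies that $P_t(i,j)/t^{m-1}$ is nonincreasing, so one may take $C_0=2(m-1)$. Hence, an additive bound $O(m\log N/N)$ can be assembled from the literature. Our upper bound removes the logarithm and controls each entry relative to its own size. We know of no earlier version of (1.3), of its $\sqrt m$ counterpart, or of (1.4).

Relative errors require estimates for the chain conditioned on its endpoint, however unlikely that endpoint is. They will come from the inequality
$$
\frac{d^2}{dt^2}\log T_t(i,j)\ \ge\ -\frac{9(m-1)^2}{t^2}.\tag{1.5}
$$
It resembles the Li–Yau inequality but, unlike the usual graph versions (see e.g. [6]), needs no curvature condition. The plan of deriving a Riccati inequality along a semigroup interpolation is borrowed from Bakry and Ledoux [3]. In place of curvature, we use the fact that a flow with its cycles removed travels at most $m-1$ edges.

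### 1.1. Layout

Section 2 proves (1.5) and its consequence for bridges. Section 3 establishes (1.3), its reversible counterpart and (1.4). Section 4 applies the bounds to filters and Bayes factors. Section 5 summarizes the results and their limits.

### 1.2. Notation

Functions on $E$ are identified with diagonal matrices or column vectors as needed, and $\operatorname{osc}V=\max V-\min V$.

$\mathbb E_i$ is expectation for $X$ started at $i$, and $\mathcal F_s=\sigma\{X_u:u\le s\}$.

Primes denote time derivatives, and $\|\cdot\|_1$ is the $\ell^1$ norm.

$c$ is a positive universal constant that may change between lines. $f\asymp g$ means $cg\le f\le g/c$.

## 2. Log-Convexity Inequality

The first of the following conditions is in force throughout. The second is used only where stated.

- **(C0)** $E$ has $m\ge2$ states, $L$ is any Markov generator on $E$, and $V$ is any real function on $E$.
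- **(R)** On each communicating class of $L$ there are positive weights $\varpi_i$ with $\varpi_iL_{ij}=\varpi_jL_{ji}$.

Condition (R) covers reversible chains, birth–death chains and acyclic chains. We set
$$
K=9(m-1)^2,\ \ \beta=5m\quad\text{in general},\qquad K=m-1,\ \ \beta=3\sqrt m\quad\text{under (R)}.\tag{2.1}
$$
In both cases $\beta\ge4$ and $\beta\ge\sqrt{2K}+\frac52$.

By the Feynman–Kac formula,
$$
T_t(i,j)=\mathbb E_i\Big[e^{\int_0^tV(X_s)ds}\,1_{X_t=j}\Big].
$$
Thus each entry of $T_t$ is either identically zero or positive for all $t>0$. We start with an elementary fact.

**Lemma 2.1.** *Let $\mu_s$ be a smooth family of probability vectors with positive entries. If $(\log\mu_s(k))''\ge-H$ for all $k$ at some time $s$, then $\|\mu_s'\|_1^2\le H$ and $\|\mu_s''\|_1\le2H$.*

*Proof.* The hypothesis says that $\mu''\ge(\mu')^2/\mu-H\mu$ entrywise. The entries of $\mu''$ sum to zero, so Cauchy–Schwarz gives $\|\mu'\|_1^2\le\sum(\mu')^2/\mu\le H$. Also, $\|\mu''\|_1$ is twice the mass of the negative part of $\mu''$, and that mass is at most $H$. $\Box$

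**Proposition 2.2.** *Every nonzero entry of $T_t$ satisfies $(\log T_t(i,j))''\ge-K/t^2$ for all $t>0$.*

*Proof.* Write $M=L+V$, an arbitrary real matrix with nonnegative off-diagonal entries. We treat the general case first. By continuity, we may assume that all off-diagonal entries are positive.

(*A finite best constant*) Fix $t^*>0$ and let
$$
K^*=\sup\{-t^2(\log T_t(i,j))'':\ i,j\in E,\ 0<t\le t^*\}.
$$
The functions $T_t(i,i)$ and $T_t(i,j)/t$, $i\ne j$, are analytic and positive on $[0,t^*]$. Hence $1\le K^*<\infty$. It suffices to show that $K^*\le3(m-1)\sqrt{K^*}$.

Fix $i,j$ and $t\le t^*$. For $0<s\le t$ and $l\ne k$, define
$$
\mu_s(k)=\frac{T_s(i,k)T_{t-s}(k,j)}{T_t(i,j)},\qquad
J_s(l,k)=\frac{T_s(i,l)M_{lk}T_{t-s}(k,j)}{T_t(i,j)},\qquad
r_s(k)=\frac{T_s'(i,k)}{T_s(i,k)} .
$$
Lemma 2.1 with $H=K^*(s^{-2}+(t-s)^{-2})$ gives
$$
\|\mu_s'\|_1\le\frac{\sqrt{K^*}\,t}{s(t-s)},\qquad 0<s<t.\tag{2.2}
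$$

(*A monotone quantity*) We have $r_s(k)=M_{kk}+\sum_{l\ne k}T_s(i,l)M_{lk}/T_s(i,k)$. Differentiating this and the definition of $\mu_s$, and suppressing $s$, we find
$$
\mu'(k)=\sum_{l\ne k}[J(l,k)-J(k,l)],\qquad
\mu(k)r'(k)=\sum_{l\ne k}J(l,k)[r(l)-r(k)].\tag{2.3}
$$
Let $G(s)=-\sum_k\mu_s(k)r_s'(k)$. Since $\mu_t=\delta_j$, we have $G(t)=-(\log T_t(i,j))''$. The two sums
$$
\sum_k\mu r=\frac{T_t'(i,j)}{T_t(i,j)},\qquad \sum_k\mu\,(r'+r^2)=\frac{T_t''(i,j)}{T_t(i,j)}
$$
do not depend on $s$. Differentiating the first gives $G=\sum\mu'r$. Differentiating the second and using (2.3) gives
$$
G'=\sum_k\mu'r^2+2\sum_k\mu rr'=-W,\qquad\text{where } W=\sum_{l\ne k}J(l,k)[r(k)-r(l)]^2.\tag{2.4}
$$

(*Remove the cycles*) Fix $s$. If the support of $J$ contains a directed cycle, subtract the smallest flow on that cycle from each of its edges. This empties an edge and preserves the first identity in (2.3). After finitely many repetitions, we obtain a flow $J^0$ with acyclic support and $0\le J^0\le J$.

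Choose a numbering $\kappa:E\to\{1,\dots,m\}$ that strictly increases along the edges of $J^0$. Because $\sum\mu'=0$,
$$
\sum_{l\ne k}J^0(l,k)\le\sum_{l\ne k}J^0(l,k)[\kappa(k)-\kappa(l)]=\sum_k\mu'(k)\kappa(k)\le\frac{m-1}2\|\mu'\|_1 .
$$
Moreover, $G=\sum\mu'r=\sum J^0(l,k)[r(k)-r(l)]$. Cauchy–Schwarz therefore yields
$$
G^2\le\frac{m-1}2\,\|\mu'\|_1\,W.\tag{2.5}
$$

(*Integrate*) We may suppose $G(t)>0$. Then $G>0$ on $(0,t]$ by (2.4). Combining (2.2), (2.4) and (2.5),
$$
\Big(\frac1G\Big)'=\frac W{G^2}\ge\frac{2s(t-s)}{(m-1)\sqrt{K^*}\,t}.
$$
Integration over $(0,t)$ gives $1/G(t)\ge t^2/(3(m-1)\sqrt{K^*})$. Taking the supremum over $i,j,t$ proves the general case.

(*Case* (R)) We show by induction on $m\ge1$ that $t^{-(m-1)}T_t(i,j)$ is log-convex or zero. Recall that sums, integrals and products of log-convex functions are log-convex.

The entry $T_t(i,i)$ depends only on the restriction of $M$ to the class of $i$. That restriction is diagonally similar to a symmetric matrix. So $T_t(i,i)$ is a nonnegative combination of real exponentials and is log-convex. This settles $i=j$, since $t^{-(m-1)}$ is log-convex too.

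For $i\ne j$, let $\widetilde T$ be the semigroup of $M$ with state $i$ deleted. This smaller matrix still satisfies (R). Decomposing at the last exit from $i$,
$$
t^{-(m-1)}T_t(i,j)=\sum_{k\ne i}M_{ik}\int_0^1T_{ut}(i,i)\;t^{-(m-2)}\,\widetilde T_{(1-u)t}(k,j)\,du .
$$
Each integrand is log-convex or zero in $t$ by the induction hypothesis. $\Box$

When $T_t(i,j)>0$, define the *bridge* from $i$ to $j$ of duration $t$ by
$$
\mathbb E^*[Z]=\frac{\mathbb E_i\big[Z\,e^{\int_0^tV(X_s)ds}\,1_{X_t=j}\big]}{T_t(i,j)} .
$$
By the Markov property, its future given $\mathcal F_s$ is the bridge from $X_s$ to $j$ of duration $t-s$.

**Corollary 2.3.** *Let $\Phi$ be a measurable function of paths of duration $u\in[0,t)$, with values in an interval of length $\omega$. Put $\phi(s)=\mathbb E^*[\Phi(X_{s+\cdot})]$. Then, for $0<s<t-u$,*
$$
|\phi'(s)|\le\frac{\omega\sqrt K}2\Big(\frac1s+\frac1{t-u-s}\Big),\qquad
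|\phi''(s)|\le\omega K\Big(\frac1{s^2}+\frac1{(t-u-s)^2}\Big).
$$

*Proof.* The pair $(X_s,X_{s+u})$ has law
$$
\mu_s(k,l)=T_s(i,k)T_u(k,l)T_{t-u-s}(l,j)/T_t(i,j),
$$
whose support does not depend on $s$. Given the pair, the path in between is a bridge whose law does not depend on $s$ either. By Proposition 2.2, Lemma 2.1 applies on the support with $H=K(s^{-2}+(t-u-s)^{-2})$. Centering $\Phi$ so that $|\Phi|\le\omega/2$ gives both bounds. $\Box$

## 3. Trotter Product Error

### 3.1. Equal Steps

Our first main result bounds the relative error of (1.2) without reference to the rates.

**Theorem 3.1.** *Suppose $t\operatorname{osc}V\le a$ and $T_t(i,j)>0$. With $\beta$ as in (2.1), for every $N\ge1$,*
$$
-\frac{\beta a}N\ \le\ \log\frac{T_t^N(i,j)}{T_t(i,j)}\ \le\ \frac{\beta a(1+3a)}N .
$$

*Proof.* Put $h=t/N$, $b=a/N$ and
$$
d_k=\int_{(k-1)h}^{kh}\big[V(X_{(k-1)h})-V(X_s)\big]ds,\qquad D=\sum_{k=1}^Nd_k .
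$$
Then $|d_k|\le b$, $|D|\le a$ and
$$
T^N_t(i,j)/T_t(i,j)=\mathbb E^*[e^D].\tag{3.1}
$$

(*Bound the mean*) Let $\phi(s)=\mathbb E^*[V(X_s)]$. Then $\mathbb E^*D$ equals $\frac h2(\phi(0)-\phi(t))$ plus the errors of the trapezoid rule for $\phi$ on the $N$ cells. In absolute value, the error on a cell is at most $b$. It is also at most $h^2/8$ times the integral of $|\phi''|$ over the cell.

Take $n=\lceil\sqrt{K/8}\,\rceil$. Use the first bound on the first and last $n$ cells. Use the second, with Corollary 2.3 for $u=0$, on any remaining cells. This gives
$$
|\mathbb E^*D|\le b\Big(\frac12+2n+\frac K{4n}\Big)\le b\Big(\sqrt{2K}+\frac52\Big)\le\beta b.\tag{3.2}
$$
The lower bound of the theorem follows from (3.1) and Jensen's inequality.

(*Bound the exponential moment*) Let $R_k=\mathbb E^*[d_{k+1}+\dots+d_N\mid\mathcal F_{kh}]$, so $R_N=0$. Estimate (3.2) applies to the conditional bridge with the same step $h$. Hence $|R_k|\le\varepsilon:=\beta b$.

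If $\varepsilon>\frac12$, then $D\le a\le3a\varepsilon$ and we are done. Otherwise $b\le\varepsilon/4\le\frac18$, so
$$
(e^{d_k}-1-d_k)+(e^{d_k}-1)R_k\le b^2+\tfrac98b\varepsilon\le\tfrac32b\varepsilon .
$$
Since $1+R_{k-1}\ge\frac12$, it follows that
$$
\mathbb E^*\big[e^{d_k}(1+R_k)\mid\mathcal F_{(k-1)h}\big]\le1+R_{k-1}+\tfrac32b\varepsilon\le(1+R_{k-1})(1+3b\varepsilon).
$$
Iterating gives $\mathbb E^*e^D\le(1+\varepsilon)(1+3b\varepsilon)^N\le e^{\varepsilon(1+3a)}$. $\Box$

**Note:** The bound on $R_k$ also gives
$$
\mathbb E^*D^2=\sum_k\mathbb E^*[d_k^2+2d_kR_k]\le3\beta a^2/N.\tag{3.3}
$$

### 3.2. Sharpness

Let $\mathcal E_m^R$ be defined like $\mathcal E_m$, but over generators satisfying (R).

**Theorem 3.2.** *The estimate (1.3) holds. Moreover, for all $m\ge2$, $N\ge1$ and $0<a\le1$,*
$$
\mathcal E^R_m(N,a)\asymp a\min\{1,\sqrt m/N\}.
$$

The examples are chains that keep time with the steps. Cycles and Erlang chains are the classical extremal clocks; see [7] and [1].

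*Proof.* The upper bounds follow from Theorem 3.1 and $|D|\le a$. For the lower bounds, take $t=1$, $h=1/N$ and $b=a/N$. A ratio of row sums is an average of ratios of entries, so it is enough to compare $T_1^N1$ with $T_11$. Isolated states can be added to any example with fewer than $m$ states.

(*Two fast states*) Let $X$ flip between $\pm1$ at rate $\lambda$, and let $V(x)=vx$. Let $\Pi$ be the $2\times2$ matrix with all entries $\frac12$. With $\zeta=\sqrt{\lambda^2+v^2}$ and $s>0$,
$$
T_s=e^{-\lambda s}\left[\cosh(s\zeta)\,\mathrm{Id}+\frac{\sinh(s\zeta)}\zeta\begin{pmatrix}v&\lambda\\ \lambda&-v\end{pmatrix}\right]\longrightarrow\Pi\quad\text{as }\lambda\to\infty,\tag{3.4}
$$
and likewise $P_s\to\Pi$. For $v=a/2$, the log ratio of the row sums at $x=1$ therefore tends to $\frac b2+(N-1)\log\cosh\frac b2$. The function $\log\cosh x$ is convex and is at least $x^2/3$ on $[0,1]$. Hence
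$$
\mathcal E_m\ge\mathcal E^R_m\ge\begin{cases}b(1+a)/12,&b\le1,\\ a/12,&b>1.\end{cases}\tag{3.5}
$$
This proves (1.3) if $b>1$ or $m\le3$.

(*A resonant cycle*) Suppose $b\le1$ and $m\ge4$. Put $\theta=2\pi/m$. Let $X$ jump from $x$ to $x+1$ on $\mathbb Z_m$ at rate $q=2\pi/(h\sin\theta)$. Set $\chi(x)=e^{\mathrm i\theta x}$, $\psi=\operatorname{Re}\chi$ and $V=a\psi/2$.

We have $L\chi=z\chi$, where $z=q(e^{\mathrm i\theta}-1)$ and $h\operatorname{Im}z=2\pi$. Consequently
$$
P_h\chi=\varrho\chi,\qquad \varrho=e^{-2\pi\tan(\pi/m)}\in[e^{-8\pi/m},1).
$$
The function $\chi^2$ is also an eigenfunction of $P_h$. Its eigenvalue has modulus at most $\varrho$, because $\cos2\theta\le\cos\theta$.

We first bound the exact semigroup. The function $g=-\frac a2\operatorname{Re}(\chi/z)$ satisfies $Lg=-V$ and $|g|\le b/(4\pi)$. Hence $(L+V)(1+g)=Vg\le ab(1+g)$. It follows that $T_1(1+g)\le e^{ab}(1+g)$, and so
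$$
\max_x\log T_11(x)\le b(1+a).\tag{3.6}
$$

We next give two lower bounds for the product. Jensen's inequality gives the first:
$$
\log T_1^N1(0)\ge\frac b2\sum_{k<N}\varrho^k\ge c\,a\min\{1,m/N\}.\tag{3.7}
$$
For the second, let $\Lambda(w)$ be the Perron root of $e^{w\psi}P_h$ and $\ell$ its left Perron probability vector. Then $\Lambda=\ell(e^{w\psi})$, and $\ell=\tilde\ell P_h$ for the probability vector $\tilde\ell=\ell e^{w\psi}/\Lambda$.

Suppose $0\le w\le w_0:=(1-\varrho)/16$. Then $\|\tilde\ell-\ell\|_1\le e^{2w}-1\le4w$. For $f=\chi$ and $f=\chi^2$, this gives $|\ell(f)|\le\varrho(|\ell(f)|+4w)$, so $|\ell(f)|\le\frac14$. Since $\psi^2=\frac12(1+\operatorname{Re}\chi^2)$, we get $\operatorname{Var}_\ell\psi\ge\frac38-\frac1{16}>\frac14$. Therefore
$$
\tilde\ell(\psi)-\ell(\psi)=\operatorname{Cov}_\ell(e^{w\psi},\psi)/\Lambda\ge we^{-2w}\operatorname{Var}_\ell\psi\ge w/8 .
$$
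Combining this with $\ell(\psi)=\varrho\,\tilde\ell(\psi)$ and Jensen's inequality,
$$
\log\Lambda(w)\ge w\,\ell(\psi)\ge\frac{\varrho w^2}{8(1-\varrho)},\qquad 0\le w\le w_0 .
$$
The function $\log\Lambda$ vanishes at $0$ and is convex, being a limit of normalized cumulant generating functions. So $\log\Lambda(w)\ge\frac\varrho{128}w\min\{1,w/w_0\}$ for all $w\ge0$. Since $w_0\le2/m$,
$$
\max_x\log T_1^N1(x)\ge N\log\Lambda(b/2)\ge c\,a\min\{1,ma/N\}.\tag{3.8}
$$
By (3.6)–(3.8), $\mathcal E_m\ge c\,a\min\{1,m(1+a)/N\}-b(1+a)$. Adding twelve times (3.5) proves (1.3).

(*A birth chain*) Suppose $a\le1$ and let $n=\lfloor\min\{N/2,\sqrt{m-1}/20\}\rfloor$. If $n=0$, then (3.5) suffices. Otherwise put $k=400n$, so that $nk\le m-1$. Take a Poisson process $Z$ of rate $k/h$ and set
$$
X=Z\wedge nk,\qquad V(x)=-a\sin^2(\pi x/k),\qquad S=h\sum_{l<N}V(X_{lh}),\qquad I=\int_0^1V(X_s)ds .
$$
This chain is acyclic, so it satisfies (R).

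The variable $Z_{lh}$ has mean and variance $lk$, so $\mathbb E_0\sin^2(\pi X_{lh}/k)\le\pi^2l/k$. For $l\ge2n$, the same expectation is at most $\Pr(Z_{lh}<nk)\le e^{-lk/8}$, by Chernoff's bound. Hence
$$
\log T_1^N1(0)\ge\mathbb E_0S\ge-b\Big(\frac{20n^2}k+\sum_{l\ge2}e^{-50l}\Big)\ge-\frac{bn}{16}.
$$
On the other hand, Dynkin's formula and $\Pr(X_1=nk)\ge\frac12$ give
$$
-\mathbb E_0I=\frac bk\,\mathbb E_0\sum_{x<X_1}\sin^2(\pi x/k)\ge\frac{bn}4 .
$$
Since $-1\le I\le0$, we have $e^I\le1+I/2$, and so $\log T_11(0)\le-bn/8$. Thus $\mathcal E^R_m\ge bn/16\ge c\,a\min\{1,\sqrt m/N\}$. $\Box$

**Remark 3.3.** Row sums are continuous in the rates, so the second lower bound also holds within irreducible birth–death chains. Symmetrizing the product does not remove the dependence on $m$. Indeed, $(e^{hV/2}P_he^{hV/2})^N=e^{-hV/2}T_t^Ne^{hV/2}$, which changes each log ratio by at most $a/(2N)$.

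### 3.3. Optimal Steps

A *splitting rule* is a probability measure $\nu=\sum_{k=1}^nw_k\delta_{s_k}$ with $0\le s_1<\dots<s_n\le1$. It defines the product
$$
T_t^\nu=P_{ts_1}\,e^{tw_1V}\,P_{t(s_2-s_1)}\cdots e^{tw_nV}\,P_{t(1-s_n)} .
$$
Define $\mathcal E_m(\nu,a)$ like $\mathcal E_m(N,a)$, with $T^\nu_t$ in place of $T_t^N$. Our next main result identifies the asymptotic minimax error.

**Theorem 3.4.** *Every splitting rule with at most $N$ atoms satisfies*
$$
\mathcal E_m(\nu,a)\ge N\log\cosh\frac a{2N}=\frac{a^2}{8N}+O(N^{-3}).
$$
*Conversely, there are explicit rules $\nu_N$ with at most $N$ atoms, depending on neither $m$ nor $a$, such that*
$$
\mathcal E_m(\nu_N,a)\le\frac{a^2}{8N}+O\big(N^{-11/10}\log N\big).
$$
*The implied constants depend only on $m$ and $a$.*

Random sampling times are a classical remedy for aliasing [14]. Here one deterministic rule must work for all generators at once. We run through a fixed list of sampling patterns so quickly that, by Corollary 2.3, no bridge can change its local law in the meantime.

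*Proof.* For the lower bound, use the two-state chain of (3.4) with $t=1$, $v=a/2$ and a uniform initial law. The log ratio of total masses tends to $\sum_k\log\cosh(aw_k/2)$. By convexity this is at least $N\log\cosh(a/(2N))$.

For the upper bound, rescale time and center $V$ so that $t=1$ and $|V|\le a/2$. Let $N$ be large.

(*The rule*) Choose a prime $p\in[N^{1/5},2N^{1/5}]$. Put $n=N-3p^4$ and $h=1/n$, so that $h=1/N+O(N^{-6/5})$. Divide $[0,1)$ into $n$ half-open *cells* of length $h$. Let $\overline\nu$ be the uniform law on the $np$ multiples of $h/p$ in $[0,1)$. Number the $p$ such points in each cell by $0,\dots,p-1$.

Starting from time $0$, group the cells into *blocks* of $p$ cells, and the blocks into *rounds* of $p(p-1)$ blocks. Call a complete round, and each of its blocks, *interior* unless it is the first or last complete round. Outside the interior rounds, let $\nu_N=\overline\nu$. This uses fewer than $3p^4$ atoms.

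Within each interior round, label the blocks by the $p(p-1)$ affine permutations $\tau$ of $\mathbb Z_p$. For $k=0,\dots,p-1$, let $\nu_N$ put mass $h$ on point $\tau(k)$ of cell $k$ of block $\tau$. Altogether, $\nu_N$ has at most $N$ atoms.

Fix a bridge and define
$$
D=\int V(X_s)\,(\nu_N(ds)-ds),\qquad \overline D=\int V(X_s)\,(\overline\nu(ds)-ds).
$$
Then $D=\overline D+\sum_BD_B$, where $B$ runs over the interior blocks and $D_B=\int_BV(X_s)\,(\nu_N-\overline\nu)(ds)$. As in (3.1), we must estimate $\log\mathbb E^*e^D$. By (3.2) and (3.3) with $np$ steps,
$$
\mathbb E^*\overline D=O(h/p),\qquad \mathbb E^*\overline D^2=O(h/p).\tag{3.9}
$$

(*Conditional means*) Lebesgue measure, $\overline\nu$ and $\nu_N$ all give mass $h$ to each cell. Let $\eta$ be the difference of two of them, and let $s_0$ be a cell boundary. The $\eta$-integral of a function over a cell is at most $h$ times its oscillation there, in absolute value. Apply this to $\mathbb E^*[V(X_s)\mid\mathcal F_{s_0}]$. Bound its oscillation by $a$ on the first and last remaining cells, and by Corollary 2.3 on the others. This gives
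$$
\mathbb E^*\Big[\int_{[s_0,1)}V(X_s)\,\eta(ds)\,\Big|\,\mathcal F_{s_0}\Big]=O(h\log N).\tag{3.10}
$$

(*First moment*) On an interior block, $\nu_N-\overline\nu$ annihilates affine functions, because $\tau$ is a permutation. We may therefore subtract a tangent line from $\phi(s)=\mathbb E^*V(X_s)$. The remainder has oscillation at most $h\int_B|\phi''|$ on each cell of $B$, so $|\mathbb E^*D_B|\le ph^2\int_B|\phi''|$.

Interior blocks lie at distance at least $p^3h/2$ from $0$ and $1$. By Corollary 2.3, these bounds sum to $O(h/p^2)$. With (3.9), we obtain
$$
\mathbb E^*D=O(h/p).\tag{3.11}
$$

(*Second moment*) For $s\in[0,1-ph]$ and $0\le k,u<p$, put
$$
f_{ku}=V(X_{s+(k+u/p)h})-\frac1p\sum_{v=0}^{p-1}V(X_{s+(k+v/p)h}),\qquad \Phi_\tau(s)=h\sum_kf_{k,\tau(k)} .
$$
If $B$ has label $\tau$ and starts at $s_B$, then $D_B=\Phi_\tau(s_B)$.

For a uniformly chosen $\tau$ and $k\ne l$, the pair $(\tau(k),\tau(l))$ is uniform on pairs of distinct points. Also $\sum_uf_{ku}=0$. Hoeffding's variance computation [9] then gives, on every path,
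$$
\begin{aligned}
\frac1{p(p-1)}\sum_\tau\Phi_\tau(s)^2
&=\frac{h^2}p\sum_{k,u}f_{ku}^2-\frac{h^2}{p(p-1)}\sum_u\sum_{k\ne l}f_{ku}f_{lu}\\
&\le\frac{h^2}{p-1}\sum_{k,u}f_{ku}^2\ \le\ \frac{h^2p^2a^2}{4(p-1)} .
\end{aligned}\tag{3.12}
$$
Since $|\Phi_\tau|\le pha$, Corollary 2.3 shows that
$$
\frac d{ds}\mathbb E^*\Phi_\tau(s)^2=O(p^2h^2)\Big(\frac1s+\frac1{1-ph-s}\Big).
$$
Slide each block back to the start of its round. There are fewer than $p^2$ blocks per round, so this changes $\sum_B\mathbb E^*D_B^2$ by $O(p^4h^2\log N)$. After sliding, (3.12) applies to each round. There are at most $n/p$ blocks, so
$$
\sum_B\mathbb E^*D_B^2\le\frac{a^2h}4\cdot\frac p{p-1}+O(p^4h^2\log N)=\frac{a^2}{4N}+O(N^{-6/5}\log N).
$$
For the cross terms, condition at the end of $B$. By (3.10) and Cauchy–Schwarz,
$$
\sum_B\Big|\mathbb E^*\Big[D_B\sum_{B'\text{ after }B}D_{B'}\Big]\Big|
\le O(h\log N)\Big(\frac np\sum_B\mathbb E^*D_B^2\Big)^{1/2}=O\Big(\frac{h\log N}{\sqrt p}\Big).
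$$
The last two displays, (3.9) and Minkowski's inequality yield
$$
\mathbb E^*D^2\le\frac{a^2}{4N}+O(N^{-11/10}\log N).\tag{3.13}
$$

(*Conclude*) By (3.10), the martingale $\mathbb E^*[D\mid\mathcal F_{kh}]$ has $n$ increments of size $O(h\log N)$. Azuma's inequality and (3.11) give $\mathbb E^*|D|^3=O(N^{-3/2}\log^3N)$. Since $|D|\le a$,
$$
\mathbb E^*D\le\log\mathbb E^*e^D\le\mathbb E^*D+\frac12\mathbb E^*D^2+\frac{e^a}6\mathbb E^*|D|^3 .
$$
Now apply (3.11) and (3.13). $\Box$

## 4. Filtering and Model Testing

### 4.1. Accuracy of the Direct Solution

Let $\widehat\sigma_n$ be computed from (1.1) using (1.2) with $N_k$ factors on the $k$th interval. Put $\widehat\pi_n=\widehat\sigma_n/\widehat\sigma_n(1)$. Let $\mathcal M(m,\omega)$ be the class of CMOMs with at most $m$ hidden states and $\operatorname{osc}\gamma_{y\to}\le\omega$ for all $y$. The hidden generator and the initial law are unrestricted.

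**Theorem 4.1.** *Fix any observation record whose transitions have positive reference rates, and let*
$$
\varepsilon_n=5m\sum_{k=1}^n\frac{\omega\Delta_k(1+3\omega\Delta_k)}{N_k}.
$$
*Then every model in $\mathcal M(m,\omega)$ satisfies, state by state,*
$$
e^{-\varepsilon_n}\sigma_n\le\widehat\sigma_n\le e^{\varepsilon_n}\sigma_n,\qquad
e^{-2\varepsilon_n}\pi_n\le\widehat\pi_n\le e^{2\varepsilon_n}\pi_n,
$$
*the latter provided $\sigma_n(1)>0$. The Bayes factor, whether integrated against any prior or maximized over any subclass, is computed to within a factor $e^{\varepsilon_n}$. Under (R), $3\sqrt m$ may replace $5m$.*

*Proof.* All factors in (1.1) and in its approximation are nonnegative matrices, so the entrywise bounds of Theorem 3.1 multiply. They are preserved by summing over states, integrating over models and taking suprema. Dividing by the total mass gives the bound for the filter. $\Box$

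In particular, choosing $N_k\ge5m\omega\Delta_k(1+3\omega\Delta_k)\,k(k+1)/\varepsilon$ keeps $\varepsilon_n\le\varepsilon$ for all time. If $N_k$ is a power of two, the product costs $\log_2N_k$ matrix squarings.

The proof uses nothing about $\Gamma_n$ except nonnegativity. It therefore covers the continuous-time hidden Markov model (CTHMM) of [11], where updates arrive at rate $\gamma(X_t)$ and $V_n=\overline\gamma-\gamma$.

**Corollary 4.2.** *Theorem 4.1 holds for CTHMMs with at most $m$ hidden states and $\operatorname{osc}\gamma\le\omega$, whatever the emission probabilities.*

### 4.2. Spurious Hidden States

The growth of $N_k$ cannot be dispensed with. Let the data come from the reference chain on $O=\{-1,1\}$ that flips at rate one, so there is no hidden state. As alternatives, let $X$ start uniformly on $\{-1,1\}$ and flip at rate $\lambda>0$, with
$$
\gamma_{y\to-y}(x)=1+xy/2.\tag{4.1}
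$$

**Theorem 4.3.** *The following hold $Q$-almost surely.*

*(i) For deterministic $N_k$, the supremum of $|\log(\widehat\sigma_n(1)/\sigma_n(1))|$, over all $n$ and all models in $\mathcal M(m,1)$ with $\sigma_n(1)>0$, is finite if and only if $\sum_k1/N_k<\infty$.*

*(ii) Suppose $N_k\equiv N$, and put any prior with unbounded support on $\lambda$ in (4.1). Then the true Bayes factor converges to a finite limit, while the computed Bayes factor tends to infinity exponentially fast.*

*Proof.* Under $Q$, the $\Delta_k$ are independent standard exponentials. If $\sum1/N_k<\infty$, then $\sup_n\varepsilon_n$ has finite mean, and Theorem 4.1 gives sufficiency in (i).

(*Bound the computed factor*) In model (4.1), $P_h\ge(1-e^{-2\lambda h})\Pi$ entrywise. Make this replacement in every factor. The matrix $e^{hV_k}$ multiplies the mass of a uniform vector by $\cosh(h/2)$.

At a jump from $y$, the observation update preserves the mass of a uniform vector and makes it proportional to $1+xy/2$. The next potential is $xy/2$. So the next weighting multiplies the mass by $\cosh(h/2)+\frac12\sinh(h/2)\ge\cosh(h/2)$. Hence
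$$
\widehat\sigma_n(1)\ge\prod_{k=1}^n\Big[\big(1-e^{-2\lambda\Delta_k/N_k}\big)\cosh\frac{\Delta_k}{2N_k}\Big]^{N_k}.\tag{4.2}
$$

(*Necessity in* (i)) Let $\lambda\to\infty$ with $n$ fixed. Then $\sigma_n(1)\to1$ by (3.4). By (4.2), the supremum in (i) is at least
$$
\sum_kN_k\log\cosh\frac{\Delta_k}{2N_k}\ge\frac1{12}\sum_k\frac{1_{\Delta_k\ge1}}{N_k}.
$$
The terms on the right are independent, bounded and nonnegative. Their sum diverges almost surely when $\sum1/N_k=\infty$.

(*Proof of* (ii)) The expected logarithm of the bracket in (4.2) increases to $\mathbb E^Q\log\cosh(\Delta_1/(2N))>0$ as $\lambda\to\infty$. It is thus positive at some $\lambda_0$. The right side of (4.2) increases with $\lambda$, and the prior charges $[\lambda_0,\infty)$. The strong law of large numbers now gives exponential growth of the computed factor.

For the true factor, note that $V_n=\mathrm{Id}-\Gamma_n$ in this example. Therefore
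$$
\int_0^\infty e^{-s}e^{s(L+V_n)}\Gamma_n1\,ds=(\Gamma_n-L)^{-1}\Gamma_n1=1 .
$$
So $\sigma_n(1)$ and its prior average are nonnegative $Q$-martingales, and they converge to finite limits. $\Box$

## 5. Conclusions and Highlights

### 5.1. Filtering and Model Selection

The number of factors in the direct method can be set from the number of hidden states, the spread of the observation rates and the observed holding times. The guarantee then holds simultaneously for all hidden generators. Reversible and acyclic signals need only order $\sqrt m$ factors where general signals need order $m$. On long records, the number of factors must grow to keep the error bounded, and a constant number can invent a hidden state.

### 5.2. Mathematics

The order $m^2$ in Proposition 2.2 is optimal, since a smaller order would contradict Theorem 3.2 through the proof of Theorem 3.1. Under (R), the constant $m-1$ is attained by the nilpotent shift, for which $T_t(1,m)=t^{m-1}/(m-1)!$.

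Two questions are not settled here. The sharp order under (R) is determined only for $a\le1$. Also, Theorem 3.4 is asymptotic in $N$ for fixed $m$, so it does not identify the best rule when $N$ is comparable to $m$.
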